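# Map-Free NLOS Localization in Closed Polyhedral Environments: A Sharp Threshold for Missed and False Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the localization of a non-cooperative RF target inside an unknown closed polygon or polyhedron, under a specular ray model. The environment may be non-convex, may contain obstacles, and may have any number of walls at any angles. One sensor, which need not see the target, lists the angles and times of arrival of the multipath components. It knows neither the emission time nor the walls that a path has met. In every initial time window, and up to an additive constant, an adversary may delete a fraction $\alpha$ of the paths and insert false paths amounting to a fraction $\beta$. It may also perturb each measurement by $\varepsilon$. We prove that there is a sharp threshold at $\alpha+\beta=1/2$. Below it, a single estimator recovers the target, the emission time and the whole environment with error $O(\varepsilon)$. This holds for every environment and almost every pair of sensor and target positions, provided the finite record is long enough and $\varepsilon$ is small enough. Above the threshold, when the additive constant is large enough, no estimator has this property. The constants depend on the scene and are not explicit, and the estimator is not claimed to be efficient.

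**Keywords:** Target localization, non-line-of-sight propagation, identifiability, adversarial errors, polyhedral billiards.

## I. Introduction

A transmitter that does not cooperate reveals neither its emission time nor its angle of departure. A sensor can measure only angles of arrival (AOA) and time differences of arrival (TDOA). In non-line-of-sight (NLOS) conditions these measurements describe mirror images of the target, and the mirrors are usually unknown.

Xu, Quitin, Leng, Tay and Razul [1] developed a distributed expectation maximization method for this problem. In their model each sensor receives one path with at most one reflection. The reflector orientations belong to a given finite set, and the orientation at a reference sensor is known. They show by example that their data can fit several target positions when such side information is absent. In their experiments, bad measurements prevented convergence in 18% of the trials.

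This raises two questions. Can the remaining multipath replace all side information about the reflectors? If it can, how much of that multipath may be missing or wrong? We answer both for closed polyhedral environments with specular walls.

### A. Main Contributions

- We construct an estimator that uses one sensor and no information about the walls. It applies to every closed polyhedral environment in two or three dimensions, for almost all sensor and target positions. From a sufficiently long record with sufficiently small noise, it recovers the target, the emission time and the environment, including the parts hidden from both. Its error is linear in the noise.
- The guarantee holds against an adversary who deletes and inserts paths at rates with $\alpha+\beta<1/2$. The estimator is given these bounds, the additive constant and the noise level.
- We show that $1/2$ cannot be replaced by a larger number. The obstruction persists for any finite network of sensors placed in a certain open region.

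The main difficulty is that a competing explanation of the data may use any polyhedron, and that polyhedron may depend on where the sensor and the target happen to be. We must exclude, for instance, a competitor that reproduces 99% of the paths while placing the target elsewhere.

### B. Related Works

Single-bounce models are analyzed in [1], [2]. Multipath-assisted mapping methods such as [3] use the motion of the receiver. Robust localization with corrupted or false measurements is studied in [4], [5], where the measurements are modeled from known anchor positions, without unknown mirrors.

The closest uniqueness results concern the recovery of rooms from echoes. Dokmanić et al. recover convex polygons from one impulse response [6], and convex polyhedra from first-order echoes at several microphones [7]. Boutin and Kemper [8] treat the walls heard through first-order echoes at a generically placed array. Reshetouski et al. [9] use the same kind of data as we do, namely directions and ranges of one point seen through many reflections. They give sufficient conditions for reconstructing convex rooms. Duchin et al. [10] determine a polygon, up to the natural ambiguities, from the labeled wall sequences of all its trajectories. In contrast, our data are finite, unlabeled, noisy and partly false, and they come from one hidden source.

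Our proofs borrow several ideas. The unfolding of a billiard is classical [11]. The energy identity in Lemma 3 is of Guillemin–Kazhdan type [12] and was used on flat cone surfaces by Forni and Moll [13]. Ergodicity of billiards in irrational triangles was recently proved in [14], and the first step of Proposition 1 is an ergodic theorem of that kind. We prove it in full because we need it in three dimensions and on manifolds that may have infinite volume. Algebraic independence was applied to unlabeled path lengths in [15]. Lemma 5 uses Mal'cev's reduction of linear groups to finite fields [16]. The estimator follows Gold's principle of identification by enumeration [17].

Section II gives the model and Section III the estimator. Section IV states the recovery theorem, Section V proves the converse, and Section VI concludes. The appendices contain the proof of the recovery theorem.

*Notations:* Throughout, $d\in\{2,3\}$, and a "plane" is a line when $d=2$. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the $L^2$ or operator norm, $V_R$ for the volume of a ball of radius $R$, and $\triangle$ for symmetric difference. The constant $C$ may change from line to line.

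## II. System Model

An *environment* is a set $P\subset\mathbb R^d$ with connected interior that is the union of the $d$-simplices of a finite simplicial complex. Its boundary facets span $n$ distinct *wall planes*
$$\langle\nu_j,y\rangle=c_j,\qquad |\nu_j|=1,\qquad j=1,\dots,n.$$
The *edge set* $E$ consists of the points lying on boundary facets in two different planes. Near every other boundary point, $P$ is a half-space. Rays travel at unit speed, reflect specularly on $\partial P\setminus E$, and stop at $E$.

A *scene* $\omega=(P,q,t_0)$ consists of an environment, a target $q\in\operatorname{int}P$ and an emission time $t_0$. The sensor is at a known point $p\in\operatorname{int}P$. If the ray leaving $p$ in the unit direction $u$ is at $q$ after length $\ell$, then $(u,\tau)=(u,t_0+\ell)$ is an *echo*. Since $t_0$ is unknown, this is AOA and TDOA information. Let $N(\tau)$ be the number of echoes that arrive by time $\tau$. It is finite by Lemma 1 below.

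Let $W$ be the group generated by the letters $1,\dots,n$, subject only to each letter being an involution. We call its elements *words*. Let $\gamma_j$ be the reflection in plane $j$. For $w=j_1\cdots j_k$, put $\gamma_w=\gamma_{j_1}\cdots\gamma_{j_k}$, and let $g_w$ be its linear part.

The parameter $x=(\nu_1,c_1,\dots,\nu_n,c_n,q)$ ranges over a manifold of dimension $D=d(n+1)$. The *image* $\Phi_w(x)=\gamma_wq$ is a polynomial in $x$ with integer coefficients. An echo whose ray meets the planes in the order $w$ satisfies
$$p+(\tau-t_0)u=\Phi_w(x).\tag{1}$$
Distinct echoes have distinct images, and hence distinct words.

The sensor outputs a *record*, which is a finite unlabeled list of pairs $(u,\tau)$. Fix $\alpha,\beta,m\ge0$, a horizon $H$ and a noise level $\varepsilon\ge0$.

**Definition 1.** A scene *explains* a record if some of its echoes can be matched one-to-one with some of the entries so that:

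(a) matched pairs differ by at most $\varepsilon$ in direction and in time;

(b) for every $\tau\le H$, at most $\alpha N(\tau)+m$ of the echoes arriving by time $\tau$ are unmatched;

(c) for every $\tau\le H$, at most $\beta N(\tau)+m$ of the entries with time at most $\tau$ are unmatched.

Our only assumption on the measurements is that the true scene explains the record. The missed and false paths may be chosen with full knowledge of the scene and of the estimator.

## III. An Estimator for Target Localization

Assume that $\alpha+\beta<1/2$, and put $\kappa=1-\alpha-\beta>1/2$.

### A. Rigid sets of paths

**Definition 2.** A finite set $S$ of words is *rigid* at $x$ if $|S|>D$ and the following hold.

(R1) The only tangent vector $\xi$ at $x$ with $d\Phi_w(\xi)=0$ for all $w\in S$ is $\xi=0$.

(R2) Let $\Xi$ be a linear map from $\mathbb R^d$ to the tangent space at $x$ such that $d\Phi_w\circ\Xi$ is an orthogonal matrix for all $w\in S$. Then either $\Xi$ moves no plane, or for some unit vector $e$, the vector $\Xi e$ translates all planes and the target by a common vector.

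Condition (R1) says that the images pin down the scene locally. Condition (R2) prevents a motion of the walls from imitating all motions of a target.

### B. The estimator

A *layout* is a finite abstract simplicial complex whose boundary facets are labeled by $1,\dots,n$, with every label used. A *configuration* of a layout consists of vertex positions, a parameter $x$ and a time $t_0$. We require that the vertices embed the complex as an environment, that facets labeled $j$ lie in plane $j$, that the planes are distinct, and that $p$ and $q$ are interior points.

Given a layout and a finite set $S_0$ of words, consider the configurations at which every subset of $S_0$ with at least $\kappa|S_0|-2m$ elements is rigid. By the Tarski–Seidenberg theorem they form a semialgebraic set. Such a set is a finite union of locally closed sets [18], so it is a countable union of compact sets. Fix one such decomposition.

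A *hypothesis* consists of a layout, a set $S_0$, one of these compact sets $\mathcal K$, an open interval $I$ with rational endpoints, and an integer $b$. A scene *obeys* the hypothesis if:

1. it has a configuration in $\mathcal K$;
2. for every $\tau\in I$, the echoes arriving by time $\tau$ have exactly the words in $S_0$;
3. each of its rays of length at most 1 has at most $b$ reflections.

There are countably many hypotheses, and we list them once and for all. **The estimator finds the first hypothesis obeyed by some scene that explains the record, and returns any such scene $(\hat P,\hat q,\hat t_0)$.** It uses only the record and $p,\alpha,\beta,m,H,\varepsilon$.

## IV. Convergence Analysis

**Theorem 1.** *Let $d\in\{2,3\}$, $\alpha+\beta<1/2$ and $m\ge0$. For every environment $P$, almost every $(p,q)\in P\times P$ and every $t_0$, there are $H_0$, $\varepsilon_0>0$ and $C$ with the following property. If $H\ge H_0$, $0\le\varepsilon\le\varepsilon_0$, and $(P,q,t_0)$ explains the record, then*
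$$|\hat q-q|+|\hat t_0-t_0|+\operatorname{vol}(\hat P\triangle P)\le C\varepsilon .$$

The constants may depend on $P,p,q,t_0,\alpha,\beta,m$, but not on the record. For $\varepsilon=0$, recovery is exact after a finite time. Some positions must be excluded, since there are polygons with two points that no ray joins [19].

The proof is in Appendices A and B. It has four steps.

(i) We count geodesics on certain flat manifolds, whose volume may be infinite (Proposition 1).

(ii) We apply this count to a manifold that follows a ray in two environments at once. It shows that a fixed competitor sharing more than half of the echoes, on both sides, must be the true scene (Proposition 2).

(iii) We show that every sufficiently large majority of the true echoes is rigid (Proposition 3). Hence the true scene obeys some hypothesis.

(iv) We use rigidity to show that a limiting competitor has walls that are algebraic over the true walls. It therefore belongs to a countable family that does not depend on $(p,q)$, and (ii) applies. The linear error bound then follows from (R1).

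## V. Sharpness of the Threshold

Let $Q=[-1,1]^d$, $P_1=Q\cap\{y_1\ge0\}$ and $P_2=Q\cap\{y_2\ge0\}$. Put $U=\operatorname{int}(P_1\cap P_2)$ and $V=\operatorname{int}P_1\cap\{y_2<0\}$. Let $J$ change the signs of the first two coordinates.

**Theorem 2.** *Let $\alpha+\beta>1/2$. For all sufficiently large $m$, almost every $(p,q)\in U\times V$ and every $H$, some record is explained with $\varepsilon=0$ by both $(P_1,q,0)$ and $(P_2,Jq,0)$.*

*Proof.* Let $q_0$ be the reflection of $q$ in $\{y_1=0\}$. It is also the reflection of $Jq$ in $\{y_2=0\}$. Let $O_0,O_1,O_2$ be the orbits of $q_0,q,Jq$ under the reflection group of $Q$.

For almost every $(p,q)$, the images heard in the first scene are exactly $O_0\cup O_1$, and those heard in the second are exactly $O_0\cup O_2$. Each orbit has $V_\tau/2^d+O(\tau^{d-1}+1)$ points within distance $\tau$ of $p$, uniformly in $p$ and $q$.

Choose $\lambda\in[0,1]$ such that $1-\lambda<2\alpha$ unless $\lambda=1$, and $\lambda<2\beta$ unless $\lambda=0$. This is possible because $\alpha+\beta>1/2$. Record all echoes from $O_0$ up to time $H$. From each of $O_1$ and $O_2$, record $\lfloor\lambda i\rfloor$ of the first $i$ echoes, for every $i$ up to that time.

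For either scene, the missed and false counts are $(1-\lambda)N(\tau)/2$ and $\lambda N(\tau)/2$, up to $O(\tau^{d-1}+1)$. The first count is zero if $\lambda=1$, and the second is zero if $\lambda=0$. So Definition 1 holds for large $m$. ∎

The map $J$ preserves measure, and $Jq\ne q$. Hence no estimator can satisfy Theorem 1 for these parameters, even if it knows that the environment is $P_1$ or $P_2$. The construction can be applied at each of finitely many sensors in $U$, so pooling their records does not help.

## VI. Conclusion

In a closed polyhedral environment with specular walls, multipath at one sensor can replace all side information about the reflectors, for almost all positions. It can do so when the rates of missed and false paths sum to less than one half, and in general it cannot when they sum to more.

We have not decided the case of equality. The proof gives no bound on $H_0$, $\varepsilon_0$ or $C$, and the required paths may have very many reflections. Explicit bounds, efficient algorithms, and models with diffraction remain open.

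## Appendix A. Counting Paths on Flat Manifolds

### A. Unfoldings and overlays

**Lemma 1.** *In each environment, rays of length at most 1 have a bounded number of reflections.*

*Proof.* By compactness it suffices to work near one point, where $P$ is a cone. A ray that misses the apex projects radially to a billiard path of length less than $\pi$ in the spherical section of the cone.

If $d=2$, this path lies in an arc of positive length, so it has boundedly many reflections. If $d=3$, it lies in a spherical polygon. The same argument, applied to the angular coordinate around each point of that polygon, bounds the number of its reflections. ∎

Call a subgroup $W_1\subset W$ *admissible* if it is normal, has finite index, and contains only words of even length. Its *unfolding* is $(P\setminus E)\times W/W_1$, with $(y,w)$ glued to $(y,wj)$ whenever $y\in\partial P$ lies in plane $j$. This is a connected flat Riemannian manifold of volume $[W:W_1]\operatorname{vol}P$. Geodesics from $(p,1)$ to $(q,w)$ correspond to echoes with word in $wW_1$. The group of all even words gives the *double* $M$, which has an upper and a lower sheet.

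Let $M$ and $M'$ be the doubles of two environments. The germs of local isometries from $M$ to $M'$, with the sheaf topology, form a Hausdorff flat manifold. An *overlay* $L$ is a connected component of it. The source and target maps $\pi:L\to M$ and $\pi':L\to M'$ are local isometries. A geodesic in $L$ can be continued exactly as long as both of its projections can.

From now on, $L$ is an unfolding or an overlay. Let $\mathbb SL$ be its unit tangent bundle and $\phi_t$ the geodesic flow. Let $\mu$ be the product of volume and the uniform probability on directions.

For $z=(y,v)\in\mathbb SL$ and $\zeta\in T_yL$, write $z+\zeta$ for the parallel transport of $z$ to $\exp_y\zeta$. Where it is defined, $\exp_y$ is a local isometry. For a function $f$ on $\mathbb SL$, let $\nabla f$ be the gradient in $y$ with $v$ kept parallel. Put $Xf=\langle\nabla f,v\rangle$, and let $\bar f(y)$ be the average of $f$ over directions.

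For $T\ge1$, let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $v$, and define
$$|\zeta|_T=\max\{|\langle\zeta,v\rangle|/T,\ T|\zeta^\perp|\},$$
$$r_T(z)=\sup\{r\le1:\ \exp_y\text{ is defined on }\{|\zeta|_T<r\}\}.$$
Thus $r_T$ measures the size of an unobstructed long thin tube around the geodesic. It is locally Lipschitz, and $|r_T(z+\zeta)-r_T(z)|\le|\zeta|_T$. In particular, $|Xr_T|\le1/T$ and $|\nabla r_T|\le T$.

**Lemma 2.** *From every point of $L$, almost every geodesic is defined for all time. For every compact $K\subset L$ there is $C$ such that, for all $t\in\mathbb R$, $T\ge1$ and $0<r\le1$,*
$$\mu\{z\text{ over }K:\ r_T(\phi_tz)<r\}\le Cr^2.\tag{2}$$

*Proof.* A ray that stops at $E$ unfolds to a line meeting some $\gamma_wE$. These sets have codimension at least two, so such directions form a null set. With Lemma 1, this proves the first claim.

Let $L$ be an unfolding. If a geodesic stays farther than $r/T$ from $E$ for $|t|\le rT$, then $r_T\ge r$ at its initial vector. Otherwise it spends time at least $2r/T$ within distance $2r/T$ of $E$ during $[-2rT,2rT]$. That neighborhood has volume at most $C(r/T)^2$. Invariance of $\mu$ gives
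$$(2r/T)\,\mu\{r_T<r\}\le 4rT\cdot C(r/T)^2,$$
which implies (2).

On an overlay, $r_T$ is the minimum of the corresponding functions on $M$ and $M'$. The maps $\pi$ and $\pi'$ commute with the flows and are boundedly many-to-one on $K$. So (2) follows from the bounds for $M$ and $M'$. ∎

### B. An averaging inequality

**Lemma 3.** *If $f$ has compact support in $\mathbb SL$ and $f,\nabla f\in L^2$, then*
$$\|\nabla\bar f\|^2\le25\,\|Xf\|\,\|\nabla f\|.$$

*Proof.* By approximation we may assume that $f$ is smooth. Regard $f$ as a function on the bundle of orthonormal pairs $(e_1,e_2)$, with $v=e_1$. Let $Y$ be the parallel derivative along $e_2$. The fields $X$ and $Y$ commute and preserve the measure.

Expand $f=\sum_jf_j$ in Fourier modes for the rotation of $(e_1,e_2)$ in its own plane. The operators $\eta_\pm=(X\mp iY)/2$ shift the mode by $\pm1$. Integration by parts gives
$$b_j:=\|\eta_+f_j\|^2=\|\eta_-f_j\|^2=\tfrac14\big(\|Xf_j\|^2+\|Yf_j\|^2\big).$$
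Since $X=\eta_++\eta_-$ and $-iY=\eta_+-\eta_-$, we have
$$\operatorname{Re}\langle(Xf)_j,(-iYf)_j\rangle=b_{j-1}-b_{j+1}.$$
Summing over odd $j\ge1$ yields $b_0\le\|Xf\|\,\|\nabla f\|$.

The vector fields $(Xf_0)e_1+(Yf_0)e_2$ and $(Xf)e_1+(Yf)e_2$ have the same average over pairs. Given $e_1$, the mean of $e_2e_2^T$ is $(\mathrm{Id}-e_1e_1^T)/(d-1)$. So that average equals
$$\frac{\nabla\bar f+(d-2)\,\overline{vXf}}{d-1},$$
and its norm is at most $2\sqrt{b_0}$. Hence $\|\nabla\bar f\|\le2(d-1)\sqrt{b_0}+(d-2)\|Xf\|$. The claim follows because $\|Xf\|\le\|\nabla f\|$ and $d\le3$. ∎

### C. The number of geodesics

Let $\mathcal N_R(y,y')$ be the number of $\zeta\in T_yL$ with $|\zeta|\le R$ and $\exp_y\zeta=y'$. We use the convention $1/\infty=0$.

**Proposition 1.** *As $R\to\infty$, $\mathcal N_R/V_R\to1/\operatorname{vol}L$ in $L^1_{\rm loc}(L\times L)$.*

*Proof. Step 1: weak convergence.* Let $a\in C_c^\infty(L)$, and let $f$ be its projection onto the flow-invariant functions in $L^2(\mu)$. By the mean ergodic theorem, for each $k\in L^1(\mathbb R)$,
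$$A^k_\Theta a:=\int k(t)\,a\circ\phi_{\Theta t}\,dt\ \longrightarrow\ \Big(\int k\Big)f\quad\text{in }L^2\text{ as }\Theta\to\infty.$$

Fix a smooth probability density $k$ supported in $[-1,1]$, and fix $0<\delta<1/4$. Put $\Theta=\delta^2T/2$ and $A=A^k_\Theta a$. Since $XA=-\Theta^{-1}A^{k'}_\Theta a$ and $\int k'=0$, we have $T\|XA\|\to0$ as $T\to\infty$.

On $\{r_T>\delta^2/2\}$, parallel geodesics stay parallel for time $\Theta$. So $A$ is smooth there, and $|\nabla A|\le A^k_\Theta|\nabla a|$. Jensen's inequality, invariance of $\mu$ and (2) give
$$\int_{\{r_T<r\}}|A|^2\,d\mu\le Cr^2,\tag{3}$$
with $C$ independent of $T$ and $\delta$.

Let $\chi(r)$ be $0$ for $r\le\delta^2$, be $1$ for $r\ge\delta$, and be $\log(r/\delta^2)/\log(1/\delta)$ in between. Put $F=\chi(r_T)A$. Its support is compact, because its points are reached from $\operatorname{supp}a$ in time at most $\Theta$ along orbits on which $r_T\ge\delta^2/2$. Summing (3) over dyadic ranges of $r$ gives
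$$\int\chi'(r_T)^2|A|^2\,d\mu\le\frac{C}{\log(1/\delta)}.$$
Therefore the upper limits of $T\|XF\|$ and of $\|\nabla F\|/T$ are both at most $C/\sqrt{\log(1/\delta)}$. By Lemma 3 and (3),
$$\limsup_{T\to\infty}\|\nabla\bar F\|^2\le\frac C{\log(1/\delta)},\qquad\limsup_{T\to\infty}\|\bar F-\bar f\|\le C\delta.$$

Letting $\delta\to0$ shows that $\nabla\bar f=0$, so $\bar f$ is constant. If $\operatorname{vol}L=\infty$, this constant is zero because $\bar f\in L^2$. Otherwise it is $\int a/\operatorname{vol}L$. Now take $k(t)=d\,t^{d-1}$ on $[0,1]$ and $\Theta=R$. In polar coordinates we obtain, for $a,a'\in C_c^\infty(L)$,
$$\iint a'(y)\,a(y')\,\frac{\mathcal N_R(y,y')}{V_R}\,dy\,dy'\ \longrightarrow\ \frac{\int a\int a'}{\operatorname{vol}L}.\tag{4}$$

*Step 2: a compact family of kernels.* Fix $0<\delta<1/4$ and smooth probability densities $k_1,k_2$ with compact support in $(-1,1)$. Fix also a smooth radial probability density $k_0$ with compact support in the open unit ball of $\mathbb R^{d-1}$. For $R\ge1$, put $T=R/\sqrt\delta$ and $G=\{r_T\ge\sqrt\delta\}$. For $i=1,2$, define
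$$\Lambda_i(\zeta)=R^{-1}k_i(\langle\zeta,v\rangle/R)\,(R/\delta)^{d-1}k_0(R\zeta^\perp/\delta),$$
$$(B_ia)(z)=1_G(z)\int\Lambda_i(\zeta)\,a(\exp_y\zeta)\,d\zeta .$$
For $z\in G$, the support of $\Lambda_i$ lies inside the open tube $\{|\zeta|_T<\sqrt\delta\}$, on which $\exp_y$ is defined.

The map $(z,\zeta)\mapsto(z+\zeta,-\zeta)$ preserves measure. It follows that $B_i:L^2(L)\to L^2(\mu)$ has norm at most 1, and that $B_i^*F=\bar f$, where
$$f(z)=\int\Lambda_i(\zeta)\,(1_GF)(z-\zeta)\,d\zeta .$$
Here the integrand is zero when $z-\zeta$ is undefined.

If $F$ has compact support, so does $f$. Parallel derivatives of $f$ fall on $\Lambda_i$, because each contributing tube is unobstructed. Hence $\|Xf\|\le C\|F\|/R$ and $\|\nabla f\|\le CR\|F\|/\delta$. By Lemma 3 and density,
$$\|\nabla B_i^*F\|\le C_\delta\|F\|\qquad\text{for all }F\in L^2(\mu),\text{ uniformly in }R.\tag{5}$$

Let $U_1,U_2$ be small flat cubes in $L$. Let $\Pi_j$ denote averaging over the dyadic subcubes of generation $j$ in either cube. By (5) and Poincaré's inequality, $(\Pi_{j+1}-\Pi_j)1_{U_i}B_i^*$ has norm at most $C_\delta2^{-j}$. Its rank is at most $2^{d(j+1)}$, so its Schatten 4-norm is at most $C_\delta2^{-j(1-d/4)}$. These bounds are summable because $d<4$.

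The Hilbert–Schmidt norm of a product is at most the product of the Schatten 4-norms. So $\mathcal T_R=1_{U_1}B_1^*B_21_{U_2}$ is approximated in Hilbert–Schmidt norm by $\Pi_j\mathcal T_R\Pi_j$, uniformly in $R$. For each $j$, these approximants form a bounded set in a fixed finite-dimensional space. Hence the kernels of the $\mathcal T_R$ form a precompact set in $L^2(U_1\times U_2)$, and therefore in $L^1(U_1\times U_2)$.

*Step 3: comparison with $\mathcal N_R$.* At a point $y$, choose $v$ uniformly. Given $v$, choose independent vectors $\zeta_1,\zeta_2$ with densities $\Lambda_1,\Lambda_2$. The change of variables from Step 2 gives
$$B_1^*B_2a(y)=\mathbb E\big[1_G(z-\zeta_1)\,a(\exp_y(\zeta_2-\zeta_1))\big].$$
The indicator equals 1 whenever $r_T(z)\ge2\sqrt\delta$. By (2), it removes total mass at most $C\delta$ when $y$ ranges over $U_1$.

Without the indicator, the law of $\zeta_2-\zeta_1$ is rotation invariant. As $R\to\infty$, the law of $|\zeta_2-\zeta_1|/R$ converges in total variation to that of $|t_2-t_1|$, where $t_i$ has density $k_i$. Given $\eta>0$, choose $k_1,k_2$ so that this limit is within $\eta$, in $L^1$, of the density $d\,t^{d-1}$ on $[0,1]$.

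Summing a density over the fibers of $\exp_y$ does not increase $L^1$ distances. Thus, for large $R$, the kernel of $\mathcal T_R$ is within $C(\delta+\eta)$ of $\mathcal N_R/V_R$ in $L^1(U_1\times U_2)$, where $C$ depends only on $L$ and $U_1$.

Since $\delta$ and $\eta$ are arbitrary, Step 2 shows that every sequence $R\to\infty$ has a subsequence along which $\mathcal N_R/V_R$ converges in $L^1(U_1\times U_2)$. Equation (4) identifies the limit. ∎

## Appendix B. Proof of Theorem 1

Fix $P$. Let $\mathbb K$ be the countable field generated by its plane parameters. Let $\overline{\mathbb K}$ be the field of real numbers algebraic over $\mathbb K$.

### A. A fixed competitor shares at most half of the echoes

**Proposition 2.** *There is a sequence $R_i\to\infty$ such that almost every $(p,q)$ has the following properties, for every $t_0$.*

*(a) The $2d$ coordinates of $p$ and $q$ are algebraically independent over $\mathbb K$.*

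*(b) We have $N(t_0+R_i)\to\infty$. The words of the echoes arriving by time $t_0+R_i$ become equidistributed modulo every admissible subgroup.*

*(c) Let $P'$ be an environment and $h$ an isometry, both with parameters in $\overline{\mathbb K}$, such that $p,hq\in\operatorname{int}P'$. Let $N'$ count the echoes of $(P',hq,t_0)$, and let $N_\cap$ count those it shares with $(P,q,t_0)$. Suppose that, for some $\kappa>1/2$ and some $m$,*
$$N_\cap(\tau)\ge\kappa\max\{N(\tau),N'(\tau)\}-2m\qquad\text{for all }\tau.\tag{6}$$
*Then $P'=P$ and $h$ is the identity.*

*Proof.* Property (a) fails only on countably many zero sets of nonzero polynomials.

There are countably many admissible subgroups. There are also countably many pairs $(P',h)$ as in (c), because an environment is a union of closed cells of the arrangement of its planes. For each $P'$ and each component of $\operatorname{int}P\cap\operatorname{int}P'$, take the overlay containing the identity germs between the upper sheets over that component.

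By a diagonal argument, we can choose $R_i$ so that Proposition 1 holds almost everywhere along $R_i$ on all these overlays, all unfoldings of $P$, and all doubles of the $P'$. This gives (b). It also gives, for almost every $(p,q)$,
$$N(t_0+R_i)/V_{R_i}\to1/\operatorname{vol}P,\qquad N'(t_0+R_i)/V_{R_i}\to1/\operatorname{vol}P'.$$

We now prove (c). Let $L$ be the overlay containing the identity germ over $p$. A germ whose source and target are off the walls induces a Euclidean isometry from a piece of $P$ to a piece of $P'$. We call this its *folded form*.

A common echo, with words $w$ and $w'$, satisfies $\gamma_wq=\gamma'_{w'}hq$. By (a), $\gamma_w=\gamma'_{w'}h$. The echo therefore lifts to a geodesic in $L$ from the identity germ over $p$ to a germ over $q$ with folded form $h$.

There are four such germs, one for each choice of sheets. The doubles are orientable, and all germs in $L$ preserve orientation. So $L$ contains $n_h\le2$ of the four. If $n_h=2$, the two are exchanged by the involution $\iota$ that swaps the sheets in both doubles. These germs depend locally isometrically on $q$. Hence, for almost every $(p,q)$,
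$$\limsup_i N_\cap(t_0+R_i)/V_{R_i}\le n_h/\operatorname{vol}L .$$
Since $\operatorname{vol}M=2\operatorname{vol}P$ and $\kappa>1/2$, inequality (6) implies
$$\operatorname{vol}L<n_h\operatorname{vol}M,\qquad\operatorname{vol}L<n_h\operatorname{vol}M'.\tag{7}$$

Let $\deg(y)$ be the number of preimages of $y\in M$ under $\pi$. Fix a small ball containing $y$. By Lemma 2, for almost every $y'$ in this ball, the segment $[y,y']$ lifts from every preimage of $y$. Distinct lifts have distinct endpoints, so $\deg(y')\ge\deg(y)$. Since $M$ is connected, $\deg$ is almost everywhere equal to its supremum.

Thus $\operatorname{vol}L/\operatorname{vol}M$ is a positive integer, and (7) forces it to be 1, with $n_h=2$. The same argument applies to $\pi'$. So $\pi$ and $\pi'$ are injective with dense images, and $\operatorname{vol}P=\operatorname{vol}P'$. Moreover $\iota L=L$, because $n_h=2$.

By injectivity, a germ in $L$ is fixed by $\iota$ exactly when its source lies on a wall, and also exactly when its target lies on a wall. Let $L_+$ be the part of $L$ over the open upper sheet of $M$. It is the interior of the connected manifold with boundary $L/\iota$, so it is connected.

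The germs in $L_+$ avoid the walls of both environments. Their folded form is therefore constant, and equals the identity. Density gives $P\subset P'$, and equality of volumes gives $P=P'$. One of the two germs with folded form $h$ lies in $L_+$, so $h$ is the identity. ∎

For the rest of the proof, fix $(p,q)$ as in Proposition 2, and fix $t_0$.

**Lemma 4.** *The lengths of the echoes are linearly independent over $\mathbb K(p,q)$. No finitely generated field contains infinitely many of them.*

*Proof.* By Proposition 2(a), we may treat the coordinates of $p$ as indeterminates over $\mathbb K(q)$. The squared lengths $|\gamma_wq-p|^2$ are then irreducible and pairwise non-proportional polynomials. They are therefore multiplicatively independent modulo squares, and Kummer theory gives the first claim. For the second claim, an algebraic extension of $\mathbb K(p,q)$ contained in a finitely generated field has finite degree [20]. ∎

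### B. Every majority of the echoes is rigid

Write $\gamma_w$ as a square matrix of order $d+1$. Let $\partial$ run through a basis of tangent directions for the plane parameters. By the product rule,
$$\rho(w)=\bigoplus_\partial\begin{pmatrix}\gamma_w&\partial\gamma_w\\0&\gamma_w\end{pmatrix}$$
is a representation of $W$. Let $\mathcal F$ be the space of functions on $W$ given by real polynomials of degree at most two in the entries of $\rho$. It is finite-dimensional and invariant under left translation.

**Lemma 5.** *For each $\kappa'>1/2$ there are admissible subgroups $W_2\subset W_1$ with the following property. Suppose that $S\subset W$ meets at least a fraction $\kappa'$ of the cosets of $W_2$. Then there is a union $Z$ of more than half of the cosets of $W_1$ such that every $f\in\mathcal F$ vanishing on $S$ also vanishes on $Z$.*

*Proof.* Let $W_1$ consist of the even words that $\rho$ maps into the identity component of the Zariski closure of $\rho(W)$. Their image is Zariski dense in that component, which is irreducible. So $W_1$ is not covered by finitely many zero sets of functions in $\mathcal F$ that are nonzero on $W_1$.

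Choose monomials $f_1,\dots,f_s$ forming a basis of the restriction of $\mathcal F$ to $W_1$. Choose an integer $l$ with $s/l<\kappa'-1/2$. By the preceding remark, we can successively pick $w_1,\dots,w_l\in W_1$ such that any $s$ of the vectors $(f_1(w_i),\dots,f_s(w_i))$ have nonzero determinant.

Consider the ring generated by the entries of $\rho(W)$ and the inverses of these determinants. It is finitely generated, so it has a finite quotient field. Let $W_2$ consist of the words in $W_1$ whose matrices reduce to the identity over this field. Each determinant stays nonzero when the $w_i$ are replaced by other elements of their cosets modulo $W_2$.

Let $Z$ be the union of the cosets $wW_1$ for which $w$ can be chosen so that $S$ meets $ww_iW_2$ for at least $s$ indices $i$. If $f$ vanishes on $S$, apply the determinant property to $f(w\,\cdot)$. It shows that $f$ vanishes on $wW_1$, and hence on $Z$.

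In any other coset of $W_1$, averaging over $w$ shows that $S$ meets less than a fraction $s/l$ of the cosets of $W_2$. So $Z$ contains at least a fraction $\kappa'-s/l>1/2$ of the cosets of $W_1$. ∎

**Proposition 3.** *For all sufficiently large $i$, the following holds. Let $S$ be the set of words of any $\kappa N(t_0+R_i)-2m$ or more of the echoes arriving by time $t_0+R_i$. Then $S$ is rigid at the true parameter. Moreover, there is no unit vector $e$ for which $g_we$ is constant on $S$.*

*Proof.* Fix $\kappa'\in(1/2,\kappa)$. By Proposition 2(b), for large $i$ every such $S$ has more than $D$ elements and satisfies the hypothesis of Lemma 5. Let $Z$ be the resulting set. Since $Z$ contains more than half of the cosets, for each letter $j$ there is a coset $Z_j$ of $W_1$ with
$$Z_j\subset Z\qquad\text{and}\qquad jZ_j\subset Z.$$

Unfolding the rays from $q$ shows that the sets $\gamma_wP$ cover a dense subset of $\mathbb R^d$. Since $W_1$ has finite index, every point of $\mathbb R^d$ is therefore within a bounded distance of $\{\Phi_w:w\in Z_j\}$. An affine map that is bounded on this set must be constant.

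For a tangent vector $\xi$, differentiating $\Phi_{jw}=\gamma_j\Phi_w$ gives
$$d\Phi_{jw}(\xi)=g_j\,d\Phi_w(\xi)+(\partial_\xi\gamma_j)(\Phi_w).\tag{8}$$

*Condition (R1).* The coordinates of $d\Phi_w(\xi)$ belong to $\mathcal F$. If they vanish on $S$, they vanish on $Z$. Equation (8) on $Z_j$ then gives $\partial_\xi\gamma_j=0$ for every $j$, so no plane moves. Now $d\Phi_w(\xi)$ is $g_w$ applied to the target component of $\xi$, so that component also vanishes.

*Condition (R2).* Put $J_w=d\Phi_w\circ\Xi$. The entries of $J_w^TJ_w-\mathrm{Id}$ belong to $\mathcal F$, so $J_w$ is orthogonal on $Z$. By (8), each affine map $\partial_{\Xi e}\gamma_j$ is bounded on the images of $Z_j$, and is therefore constant. Thus the normals do not move, and
$$J_{jw}=g_jJ_w+K_j\qquad\text{for all }w\in W,$$
where the constant matrix $K_j$ records the motion of $c_j$.

The maps $J\mapsto g_jJ+K_j$ define an action of $W$ on matrices by isometries of the Frobenius norm. The orbit $(J_w)$ is bounded on a coset of $W_1$, so the whole orbit is bounded. Its circumcenter $A$ is a fixed point. Consequently, for some matrix $B$,
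$$K_j=A-g_jA,\qquad J_w=A+g_wB .$$

If $Be=0$ for some unit vector $e$, then $\Xi e$ translates all planes and the target by $Ae$. This is the second alternative in (R2).

Suppose instead that $B$ is invertible, and take $w\in Z_j$. Then $J_w-J_{jw}=(\mathrm{Id}-g_j)g_wB$ has range exactly $\mathbb R\nu_j$. The orthogonal matrix $J_{jw}J_w^{-1}$ must therefore be the reflection $g_j$. This gives $K_j=0$ for every $j$, so no plane moves.

*The last claim.* If $g_we=a$ on $S$, then the same holds on $Z$. Hence $g_ja=a$ for all $j$. The normals of a bounded environment span $\mathbb R^d$, so $a=0$. This contradicts $|a|=|e|=1$. ∎

### C. Completion of the proof

By Proposition 3 and Lemma 1, the true scene $\omega$ obeys some hypothesis. Indeed, take $i$ large and let $I$ lie between $t_0+R_i$ and the next arrival. The estimator therefore always selects this hypothesis or one of its finitely many predecessors.

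So it suffices to fix one hypothesis and prove the bound of Theorem 1 for all scenes that obey it and explain the same record as $\omega$.

Suppose that this fails. Then there are $H_i\to\infty$, $\varepsilon_i\to0$ and such scenes $\omega_i=(P_i,q_i,t_{0,i})$ whose errors exceed $i\varepsilon_i$. By compactness of $\mathcal K$, we may assume that their configurations converge to a configuration in $\mathcal K$. Let $\omega'=(P',q',t_0')$ be the limiting scene. Write $x_i\to x'$ for the parameters, and $\Phi'_{w'}$ for the image maps of this layout.

*Step 1: pairing the echoes.* Pair an echo of $\omega$ with an echo of $\omega_i$ when both are matched to the same entry. Paired echoes differ by at most $2\varepsilon_i$.

Fix a time $\tau$ that is not an arrival time of $\omega$. For large $i$, no echo of $\omega$ arrives within $3\varepsilon_i$ of $\tau$, so the two members of a pair lie on the same side of $\tau$. Let $N_i$ count the echoes of $\omega_i$ up to $\tau$, and let $Y_i$ count the pairs.

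An unpaired echo is either unmatched, or matched to an entry that the other scene leaves unmatched. Definition 1 gives
$$N-Y_i\le\alpha N+\beta N_i+2m,\qquad N_i-Y_i\le\alpha N_i+\beta N+2m.$$
Hence
$$Y_i(\tau)\ge\kappa\max\{N(\tau),N_i(\tau)\}-2m.\tag{9}$$

The partners of a fixed echo have bounded length. By condition 3 of the hypothesis, they have finitely many possible words. Pass to a diagonal subsequence along which each echo of $\omega$ is either eventually unpaired or eventually paired with a fixed word.

Let $\mathcal E$ be the set of echoes of the second kind. By (9), at least $\kappa N(\tau)-2m$ of them arrive by time $\tau$, and by right-continuity this holds for every $\tau$. In particular, $\mathcal E$ is infinite.

Now take $\tau\in I$ that is not an arrival time of $\omega$. Then $N_i(\tau)=|S_0|$. So the partner words of the echoes in $\mathcal E$ up to time $\tau$ form a subset $S'\subset S_0$ with $|S'|\ge\kappa|S_0|-2m$. By the definition of $\mathcal K$, the set $S'$ is rigid at $x'$.

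*Step 2: the emission times agree.* Consider an echo in $\mathcal E$ with word $w$, length $\ell$ and partner word $w'$. Taking the limit in (1) gives
$$\Phi'_{w'}(x')-p=\Big(1+\frac{t_0-t_0'}{\ell}\Big)(\gamma_wq-p).$$
If $t_0'\ne t_0$, all these lengths lie in the field generated by $\mathbb K$, $p$, $q$, $x'$ and $t_0-t_0'$. This contradicts Lemma 4. So $t_0'=t_0$, and for every echo in $\mathcal E$,
$$\Phi'_{w'}(x')=\gamma_wq.\tag{10}$$

*Step 3: the walls of $P'$ are algebraic over $\mathbb K$.* We use the following fact about finitely generated field extensions in characteristic zero. An element is algebraic over the base field exactly when every derivation over that field annihilates it [20].

Let $\mathbb L=\mathbb K(q,x')$, and let $\partial$ be a derivation of $\mathbb L$ over $\mathbb K(q)$. Since $|\nu'_j|^2=1$, the vector $\partial x'$ is tangent to the parameter manifold. Applying $\partial$ to (10) gives $d\Phi'_{w'}(\partial x')=0$ for $w'\in S'$. By (R1), $\partial x'=0$. Hence $\mathbb L$ is algebraic over $\mathbb K(q)$.

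The partial derivatives with respect to the coordinates of $q$ therefore extend to $\mathbb L$, and they span its derivations over $\mathbb K$. Let $\Xi=\partial x'/\partial q$. Differentiating (10) gives
$$d\Phi'_{w'}\circ\Xi=g_w\qquad\text{for every echo in }\mathcal E.$$
These matrices are orthogonal, so (R2) applies.

Suppose that $\Xi e$ translates the whole scene by a vector $a$. It then translates every image by $a$, so $g_we=a$ throughout $\mathcal E$. This contradicts the last claim of Proposition 3. Hence $\Xi$ moves no plane, and the plane parameters of $P'$ lie in $\overline{\mathbb K}$. Any one instance of (10) now gives $q'=hq$, where $h=(\gamma'_{w'})^{-1}\gamma_w$ has parameters in $\overline{\mathbb K}$.

*Step 4: the limit is the true scene.* Take an echo in $\mathcal E$ and follow its initial direction in $P'$. If this ray met an edge, the line through $p$ and $\gamma_wq$ would meet an affine subspace of codimension two defined over $\overline{\mathbb K}$. That is a nontrivial polynomial condition on $(p,q)$, which Proposition 2(a) excludes.

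A finite ray that avoids the edges depends continuously on its direction and on the configuration. So the rays of the partners converge to this ray, which therefore reaches $q'$ at the same time with word $w'$. Thus every member of $\mathcal E$ is also an echo of $\omega'$.

Conversely, each echo of $\omega'$ persists in $\omega_i$ for large $i$. Hence $\liminf_iN_i(\tau)\ge N'(\tau)$ whenever $\tau$ is not an arrival time of $\omega'$. Inequality (9) now gives (6) outside a countable set of times, and right-continuity gives it for all times. By Proposition 2(c), $P'=P$ and $q'=q$.

*Step 5: the error is linear.* For $w'\in S'$, let $u_{w'}$ be the direction of the corresponding true echo. Define the smooth map
$$\Psi(x,t)=\big(\Phi'_{w'}(x)+t\,u_{w'}\big)_{w'\in S'}.$$
Subtracting the equations (1) for paired echoes gives
$$\Psi(x_i,t_{0,i})-\Psi(x',t_0)=O(\varepsilon_i).$$

We claim that $d\Psi$ is injective at $(x',t_0)$. Suppose that $d\Phi'_{w'}(\xi)+\theta u_{w'}=0$ for all $w'\in S'$, with $\theta\ne0$. Then the first coordinates of the $u_{w'}$ form a vector in a subspace of $\mathbb R^{S'}$ that is defined over $\mathbb K(q)$ and has dimension at most $D<|S'|$. So they satisfy a nontrivial linear relation over $\mathbb K(q)$.

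Each of these coordinates equals $(\gamma_wq-p)_1\,\ell/\ell^2$, which is a nonzero multiple of the length $\ell$ by an element of $\mathbb K(p,q)$. The relation therefore contradicts Lemma 4. Thus $\theta=0$, and then $\xi=0$ by (R1). This proves the claim, and it follows that
$$|x_i-x'|+|t_{0,i}-t_0|=O(\varepsilon_i).$$

Finally, fix a ball containing $P$ and all the $P_i$. Within this ball, $\partial P_i$ lies in an $O(\varepsilon_i)$-neighborhood of the planes of $P$. Remove that neighborhood from a cell of the plane arrangement in the ball. The remainder is convex and misses both $\partial P$ and $\partial P_i$. For large $i$ it contains a fixed point of the cell, at which $P_i$ and $P$ agree, so they agree on the whole remainder. Hence $\operatorname{vol}(P_i\triangle P)=O(\varepsilon_i)$.

The total error of $\omega_i$ is therefore $O(\varepsilon_i)$, contrary to the assumption that it exceeds $i\varepsilon_i$. This proves Theorem 1. ∎
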